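# A short proof of strong convergence of a self-adaptive viscosity method for split monotone variational inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suwannaprapa and Petrot proved strong convergence of a viscosity method for split monotone variational inclusions in Hilbert spaces, with stepsizes that do not involve the operator norm. We give a short, self-contained proof. We assume that a solution exists, that the viscosity mapping is a contraction, and that the viscosity parameters tend to zero and are not summable. The single-valued operators are $\beta$-inverse strongly monotone and the resolvent parameter lies in $(0,2\beta)$. This range contains the one used in the original proof, and an example shows that it cannot be enlarged. The argument needs no preliminary bound on the iterates, no estimate of $\|x_{n+1}-x_n\|$, no division into cases and no auxiliary lemma on real sequences.

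**Keywords:** Split monotone variational inclusion problem, viscosity method, inverse strongly monotone operator, strong convergence.

**2010 MSC:** 47H05, 47J25, 49J53.

## 1. Introduction

A split problem asks for a solution of one problem whose image under a linear operator solves another. The first example was the split feasibility problem of Censor and Elfving [8]. Byrne [5] solved it by the CQ algorithm, whose stepsize depends on the norm of the linear operator. López et al. [11] removed this dependence by computing the stepsize from the current residual. The corresponding problem for zeros of maximal monotone operators was studied by Byrne et al. [6].

Moudafi [14] considered sums of operators. Let $H_1,H_2$ be real Hilbert spaces, let $A_i:H_i\to H_i$ and $B_i:H_i\to2^{H_i}$, and let $L:H_1\to H_2$ be bounded and linear. The split monotone variational inclusion problem is to find a point of

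$$
\Gamma=\{x\in H_1:\ 0\in(A_1+B_1)x,\quad 0\in(A_2+B_2)Lx\}. \tag{1.1}
$$

Suwannaprapa and Petrot [18] combined a stepsize of the type in [11] with the viscosity method [13]. Their main result [18, Theorem 3.5] is that the resulting iterates $x_n$ converge strongly to a distinguished point $\bar x\in\Gamma$, provided that the viscosity parameters satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

The difficulty is that $\|x_n-\bar x\|$ need not decrease. The proof in [18] uses Maingé's division into two cases [12] together with Xu's lemma on real sequences [21]. The two cases can be absorbed into a stronger lemma on sequences [10, 17] or into a general theorem on quasi-nonexpansive mappings [1]. See also [3, Lemma 3.1] for a recent lemma of this kind, used in finite dimensions. The shortest route known to us, which we recall from Wang and Xu [20], avoids the two cases. It first proves boundedness, then derives a recursion

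$$
\|x_{n+1}-\bar x\|^2\le(1-\theta\alpha_n)\|x_n-\bar x\|^2+\alpha_n\sigma_n
$$

with the residuals divided by $\alpha_n$ inside $\sigma_n$. It then shows $\limsup\sigma_n\le0$ by comparing $x_{n+1}$ with $x_n$ along a subsequence, and applies Xu's lemma.

In this paper we replace those four stages by one estimate. For each sufficiently small $\varepsilon>0$ there is $\delta>0$ such that

$$
\|x_{n+1}-\bar x\|\le(1-\delta\alpha_n)\max\{\|x_n-\bar x\|,\varepsilon\}\qquad\text{for all large }n. \tag{1.2}
$$

The iterates therefore enter the $\varepsilon$-ball about $\bar x$ and stay there. The estimate comes from a single weak limit, taken along the indices at which a slightly stronger inequality fails. At those indices the iterates are automatically bounded.

One hypothesis must be made explicit. The assumptions printed in [18] allow any resolvent parameter $\lambda>0$, and in that generality the theorem is false (Example 5.1). The proof there takes $\lambda$ below the inverse strong monotonicity constant of $A_2$. It also uses strong nonexpansiveness of $J_\lambda^{B_1}(I-\lambda A_1)$, which is guaranteed when $\lambda$ is below twice the constant of $A_1$. We assume $0<\lambda<2\beta$, where $\beta$ is the smaller of the two constants. This is the range in [14], and it covers all these values.

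## 2. Preliminaries

Let $H$ be a real Hilbert space. We write $\to$ for strong convergence and $\rightharpoonup$ for weak convergence. For $\beta>0$, a mapping $A:H\to H$ is *$\beta$-inverse strongly monotone* ($\beta$-ism) if

$$
\langle Ax-Ay,x-y\rangle\ge\beta\|Ax-Ay\|^2,\qquad x,y\in H.
$$

Besides Banach's contraction principle, we use three textbook facts [4].

- If $B$ is maximal monotone and $\lambda>0$, then $J_\lambda^B=(I+\lambda B)^{-1}$ is single-valued and defined on all of $H$.
- The projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive, and $\langle x-P_Cx,p-P_Cx\rangle\le0$ for all $x\in H$ and $p\in C$.
- Weakly convergent sequences are bounded, and bounded sequences have weakly convergent subsequences.

The next lemma is known. Part (i) is equivalent to the averagedness estimate for the forward-backward operator that follows from [9, 15], and part (ii) is a case of the demiclosedness principle [16]. We include the proof for completeness.

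**Lemma 2.1.** *Let $A:H\to H$ be $\beta$-ism, let $B:H\to 2^H$ be maximal monotone, and let $0<\lambda<2\beta$. Put*

$$
R=I-J_\lambda^B(I-\lambda A),\qquad c=1-\frac{\lambda}{4\beta}>\frac12 .
$$

*Then:*

*(i) $R$ is $c$-ism;*

*(ii) if $w_k\rightharpoonup w$ and $Rw_k\to0$, then $Rw=0$;*

*(iii) $R^{-1}0=(A+B)^{-1}0$, and this set is closed and convex.*

*Proof.* By the definition of the resolvent,

$$
r=Rx\iff r-\lambda Ax\in\lambda B(x-r). \tag{2.1}
$$

(i) Put $d=x-y$, $r=Rx-Ry$ and $e=Ax-Ay$. By (2.1) and the monotonicity of $B$, we have $\langle r-\lambda e,d-r\rangle\ge0$. Since $\langle e,d\rangle\ge\beta\|e\|^2$, completing the square gives

$$
\langle r,d\rangle\ge\|r\|^2+\lambda\big(\beta\|e\|^2-\langle e,r\rangle\big)\ge c\|r\|^2 .
$$

(ii) By (i), $c\|Rw_k-Rw\|^2\le\langle Rw_k-Rw,w_k-w\rangle\to0$. Hence $Rw=\lim Rw_k=0$.

(iii) The equality is (2.1) with $r=0$. Moreover, $Rp=0$ if and only if $\langle Rx,x-p\rangle\ge c\|Rx\|^2$ for every $x$: use (i) in one direction and take $x=p$ in the other. Each of these inequalities defines a closed convex set of points $p$. ∎

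## 3. Main results

We work under the following assumptions.

- **(A1)** $A_i:H_i\to H_i$, $i=1,2$, are $\beta$-ism. If their constants differ, $\beta$ is the smaller one.
- **(A2)** $B_i:H_i\to2^{H_i}$, $i=1,2$, are maximal monotone.
- **(A3)** $0<\lambda<2\beta$.
- **(A4)** $L:H_1\to H_2$ is bounded and linear.
- **(A5)** $h:H_1\to\mathbb R$ is differentiable, and $\nabla h$ is a contraction with coefficient $\kappa\in(0,1)$.

Write $R_i=I-J_\lambda^{B_i}(I-\lambda A_i)$. By Lemma 2.1, both mappings are $c$-ism with $c>\frac12$, and

$$
\Gamma=\{x\in H_1:\ R_1x=0,\ R_2Lx=0\}
$$

is closed and convex.

**Algorithm 3.1** ([18]). Let $x_1\in H_1$, $\{\alpha_n\}\subset(0,1)$, and $\{\rho_n\}\subset[a,1]$ with $a>0$. For $n\ge1$, set $r_n=R_2Lx_n$ and

$$
u_n=x_n-\gamma_nL^*r_n,\qquad y_n=u_n-R_1u_n,\qquad x_{n+1}=\alpha_n\nabla h(u_n)+(1-\alpha_n)y_n .
$$

Here $\gamma_n=\rho_n\|r_n\|^2/\|L^*r_n\|^2$ if $L^*r_n\ne0$, and $\gamma_n\ge0$ is arbitrary otherwise.

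This is [18, Algorithm 3.1], except that the requirement $\rho_n\in[a,b]\subset(0,1)$ has been relaxed.

We first examine the passage from $x_n$ to $y_n$. The computation is essentially that of Cegielski [7, Theorem 8 and Corollary 10].

**Lemma 3.2.** *Assume (A1)–(A5), and let $z\in\Gamma$. The sequences of Algorithm 3.1 have the following properties:*

*(i) $\|y_n-z\|\le\|u_n-z\|\le\|x_n-z\|$ for every $n$;*

*(ii) if $\|x_n-z\|^2-\|y_n-z\|^2\to0$ and $y_n\rightharpoonup p$ along some subsequence of indices, then $p\in\Gamma$.*

*Proof.* Since $R_2Lz=0$ and $R_1z=0$, Lemma 2.1(i) gives

$$
\langle L^*r_n,x_n-z\rangle\ge c\|r_n\|^2,\qquad \langle R_1u_n,u_n-z\rangle\ge c\|R_1u_n\|^2 .
$$

In particular, $L^*r_n=0$ forces $r_n=0$, so $\gamma_n\|L^*r_n\|^2=\rho_n\|r_n\|^2$ for every $n$. Thus $d_n=\gamma_nL^*r_n$ satisfies $\|d_n\|^2\le\gamma_n\|r_n\|^2$, and hence $\langle d_n,x_n-z\rangle\ge c\|d_n\|^2$. Expanding squares, with $u_n=x_n-d_n$ and $y_n=u_n-R_1u_n$, we obtain

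$$
\begin{aligned}
\|u_n-z\|^2&\le\|x_n-z\|^2-(2c-1)\|d_n\|^2,\\
\|y_n-z\|^2&\le\|u_n-z\|^2-(2c-1)\|R_1u_n\|^2 .
\end{aligned} \tag{3.1}
$$

This proves (i).

Along the subsequence in (ii), adding the inequalities (3.1) shows that $d_n\to0$ and $R_1u_n\to0$. Hence $u_n\rightharpoonup p$, $x_n\rightharpoonup p$ and $Lx_n\rightharpoonup Lp$. Also $R_2Lx_n=r_n\to0$, because

$$
a\|r_n\|^2\le\gamma_n\|L^*r_n\|^2=\|d_n\|\,\|L^*r_n\|\le\|L\|\,\|d_n\|\,\|r_n\| .
$$

Lemma 2.1(ii) now gives $R_1p=0$ and $R_2Lp=0$. ∎

**Theorem 3.3.** *Assume (A1)–(A5) and $\Gamma\ne\emptyset$. Suppose that*

$$
\lim_{n\to\infty}\alpha_n=0,\qquad\sum_{n=1}^\infty\alpha_n=\infty .
$$

*Then the sequences $\{x_n\}$ and $\{u_n\}$ of Algorithm 3.1 converge strongly to the unique point $\bar x\in\Gamma$ with $\bar x=P_\Gamma\nabla h(\bar x)$. This point is the unique minimizer of $\frac12\|x\|^2-h(x)$ over $\Gamma$.*

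*Proof.* The contraction $P_\Gamma\nabla h$ has a unique fixed point $\bar x$. With $v=\nabla h(\bar x)-\bar x$, we have

$$
\langle v,p-\bar x\rangle\le0,\qquad p\in\Gamma. \tag{3.2}
$$

The function $\frac12\|x\|^2-h(x)$ is strongly convex, since its gradient $I-\nabla h$ is strongly monotone. Its gradient at $\bar x$ is $-v$, so (3.2) says that $\bar x$ is its unique minimizer over $\Gamma$.

Fix $\varepsilon\in(0,1-\kappa)$, and put

$$
t_n=\frac{\alpha_n}{1-\alpha_n},\qquad m_n=\max\{\|x_n-\bar x\|,\varepsilon\}.
$$

We claim that

$$
\|y_n-\bar x+t_nv\|\le(1+\varepsilon t_n)\,m_n\qquad\text{for all large }n. \tag{3.3}
$$

Suppose instead that $\|y_n-\bar x+t_nv\|>(1+\varepsilon t_n)m_n$ for infinitely many $n$, and consider only these indices. By Lemma 3.2(i), the left side is at most $m_n+t_n\|v\|$. Hence $\|y_n-\bar x\|\le m_n<\|v\|/\varepsilon$, and after passing to a subsequence we have $y_n\rightharpoonup p$.

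Now square the supposed inequality. Since $(1+\varepsilon t_n)^2m_n^2\ge\|x_n-\bar x\|^2+2\varepsilon^3t_n$, we get

$$
0\le\|x_n-\bar x\|^2-\|y_n-\bar x\|^2<t_n\Big(2\langle v,y_n-\bar x\rangle+t_n\|v\|^2-2\varepsilon^3\Big). \tag{3.4}
$$

Here $t_n\to0$, and the bracket converges to $2\langle v,p-\bar x\rangle-2\varepsilon^3$. So the right side tends to zero, and $p\in\Gamma$ by Lemma 3.2(ii). By (3.2), the bracket is then eventually negative. This contradicts (3.4) and proves the claim.

Finally,

$$
x_{n+1}-\bar x=\alpha_n\big(\nabla h(u_n)-\nabla h(\bar x)\big)+(1-\alpha_n)(y_n-\bar x+t_nv).
$$

Put $\delta=1-\kappa-\varepsilon\in(0,1)$. By Lemma 3.2(i) and (3.3), there is $N$ such that

$$
\|x_{n+1}-\bar x\|\le\kappa\alpha_nm_n+(1-\alpha_n+\varepsilon\alpha_n)m_n=(1-\delta\alpha_n)m_n,\qquad n\ge N .
$$

This is (1.2). By induction,

$$
m_n\le\max\Big\{\varepsilon,\ m_N\prod_{k=N}^{n-1}(1-\delta\alpha_k)\Big\},\qquad n\ge N .
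$$

The product tends to zero because $\sum\alpha_k=\infty$. Thus $\|u_n-\bar x\|\le\|x_n-\bar x\|\le\varepsilon$ for all large $n$. Since $\varepsilon$ can be arbitrarily small, the theorem follows. ∎

## 4. Applications

Theorem 3.3 also gives the three applications in [18, Section 4], with explicit ranges for $\lambda$. In each of them we keep (A4), (A5), the conditions on $\alpha_n$ and $\rho_n$, and the assumption that a solution exists. The sets $C_i\subset H_i$ are nonempty, closed and convex, and $N_{C_i}$ denotes the normal cone operator.

### 4.1. Split variational inequality problem

Let $A_1,A_2$ be $\beta$-ism and take $B_i=N_{C_i}$, so that $J_\lambda^{B_i}=P_{C_i}$. For $0<\lambda<2\beta$, the iterates converge strongly to a solution $\bar x$ of the variational inequality for $(A_1,C_1)$ such that $L\bar x$ solves the one for $(A_2,C_2)$.

### 4.2. Split minimization problem

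Let $f_i:H_i\to\mathbb R$ be convex and differentiable with $\ell$-Lipschitz gradients, where $\ell>0$. By the Baillon–Haddad theorem [2], these gradients are $\frac1\ell$-ism. Take $A_i=\nabla f_i$ and $B_i=N_{C_i}$. For $0<\lambda<2/\ell$, the iterates converge strongly to a minimizer $\bar x$ of $f_1$ over $C_1$ such that $L\bar x$ minimizes $f_2$ over $C_2$.

### 4.3. Split common fixed point problem

Let $V_i:H_i\to H_i$ be nonexpansive. Take $A_i=I-V_i$, which is $\frac12$-ism, and $B_i=0$. For $0<\lambda<1$, the iterates converge strongly to a point $\bar x$ with $V_1\bar x=\bar x$ and $V_2L\bar x=L\bar x$.

## 5. Examples

These examples concern the hypotheses and are not used in the proof.

**Example 5.1 (the range of $\lambda$ cannot be enlarged).** Let $H_1=H_2=\mathbb R$, $L=A_1=I$ and $A_2=B_1=B_2=0$. Then $\beta=1$, $\Gamma=\{0\}$, and

$$
x_{n+1}=\alpha_nh'(x_n)+(1-\alpha_n)(1-\lambda)x_n .
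$$

If $\lambda>2$, $h=0$ and $x_1\ne0$, then $|x_n|\to\infty$ whenever $\alpha_n\to0$.

If $\lambda=2$, take

$$
h(x)=x,\qquad x_1=-\tfrac13,\qquad\alpha_{2k-1}=\frac2{3k},\qquad\alpha_{2k}=\frac1{3k+1}.
$$

Induction gives $x_{2k-1}=-\frac13$ and $x_{2k}=\frac13+\frac4{9k}$, so $\{x_n\}$ does not converge. This is an instance of the known insufficiency of $\alpha_n\to0$ and $\sum\alpha_n=\infty$ for Halpern's iteration with a general nonexpansive mapping; see Suzuki [19].

**Example 5.2 (the stepsizes can be unbounded).** Let $H_1=\mathbb R$, $H_2=\mathbb R^2$ and $Lx=(x,0)$. Let $A_1$, $A_2$, $B_1$ and $h$ be zero, and let $B_2=N_Q$, where $Q$ is the closed unit disc centered at $(0,1)$. Then $\Gamma=\{0\}$. For $x_n\ne0$, writing $s_n=(1+x_n^2)^{1/2}$, we find

$$
r_n=(1-s_n^{-1})(x_n,-1),\qquad \gamma_n=\rho_n(1+x_n^{-2}),\qquad u_n=\Big(1-\frac{\rho_ns_n}{1+s_n}\Big)x_n .
$$

Thus, if $x_1\ne0$, no $x_n$ vanishes. Under the conditions of Theorem 3.3 we have $x_n\to0$, and so $\gamma_n\to\infty$. The boundedness of $\{\gamma_n\}$ asserted in [18, Remark 3.3] therefore fails in general. The proof in Section 3 does not use it.

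## 6. Concluding remarks

The two lemmas above are known in substance, and any proof along the lines recalled in the introduction needs the same information about the operators. Trapping iterates in a small neighborhood is also an old idea; compare Yamada and Ogura [22]. The simplification lies in the inequality (3.3), which we have not seen in the literature. It involves only the passage from $x_n$ to $y_n$, so consecutive iterates never have to be compared. Its failure supplies both the boundedness and the vanishing residuals needed for the weak limit. Once it holds, convergence follows from the triangle inequality and $\prod(1-\delta\alpha_n)=0$.
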